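\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\dz}{\mathrm dz}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Funnel control under losses of individual sensors:\\ a doubly exponentially small critical angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear minimum phase systems with $m$ outputs, known strict relative degree and a positive definite, not necessarily symmetric, high-frequency gain matrix. The sensors drop out individually and in any order, and the input of a channel is zero while its sensor is lost. Suppose that the sector angle of the gain matrix is at most $2^{-c\,m4^m}$, where $c$ is an absolute constant. Then a model-free funnel controller achieves prescribed performance on the available channels with bounded signals, provided the losses are short enough and a positive lower bound on the time between changes of availability is known. Conversely, for $m\ge6$ there is an integrator with angle at most $2^{1-2^{\lfloor m/2\rfloor-2}}$ for which, from suitable initial values, no input vanishing on the lost channels succeeds, however short the losses are. The critical angle is therefore $\exp(-\exp(\Theta(m)))$. The same bounds hold for stability of the Gauss--Seidel method in arbitrary order.

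\medskip\noindent\textit{Keywords:} linear systems, funnel control, measurement losses, sectorial matrices, Gauss--Seidel method
\end{abstract}

\section{Introduction}

The sensors of a multivariable plant need not fail together. Berger and Lanza~\cite{BL} designed a funnel controller for linear minimum phase systems whose output is, at each time, either completely available or completely lost. It applies zero input during a loss and restarts the funnel afterwards. The high-frequency gain matrix $\Gamma$ only has to be sign definite, and restrictions on the durations come from the internal dynamics alone. We ask what happens if every sensor has its own availability function and the zero input rule is applied channel by channel. \emph{Does sign definiteness of $\Gamma$ still suffice when the losses are short? If not, how far from symmetric may $\Gamma$ be?}

Sensors served at different times are standard in networked control, where stability is inherited from a given controller if transmissions are frequent enough~\cite{NT}. Funnel control, introduced in~\cite{IRS} and surveyed in~\cite{Survey}, enforces a prescribed error bound without a model. It has been extended to sampled data~\cite{Sampled} and to event-triggered inputs~\cite{SB}. We know of no such result for arbitrary losses of single sensors.

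Returning the available errors to the funnel by means of the available inputs is, up to perturbations, one block Gauss--Seidel step for $\Gamma$. The losses dictate the order of the steps. For symmetric $\Gamma$ the steps are orthogonal projections, and convergence in any order is classical~\cite{AA}. For nonsymmetric matrices, the results on free or random orders in~\cite{CM,FS} rest on generalized diagonal dominance, while~\cite{XCQ} uses phase conditions for iterations with a step size. We measure asymmetry by the sector angle of $\Gamma$, which is its largest phase in the sense of~\cite{WCKQ}. Continuity does not show that any fixed positive angle is safe, because the symmetric part of $\Gamma$ may be arbitrarily ill-conditioned.

We prove that a safe angle depending only on $m$ exists (Theorem~\ref{thm:pos}), and that it is necessarily doubly exponentially small (Theorem~\ref{thm:neg}). Both bounds have the same origin. Alternating between two sensors imitates a new sensor, so that removing one dimension can square the number of sensors, as in Fourier--Motzkin elimination~\cite[Sec.~12.2]{Sch}. In two dimensions many sensors produce a slow rotation, which gains energy from the skew part of $\Gamma$. The main work is an isoperimetric inequality which limits this gain for every order of the steps (Lemma~\ref{lem:area}).

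The closest mathematical precedents concern orthogonal projections. Kopeck\'a and Paszkiewicz~\cite{KP} imitate slow rotations by long products of few projections. Kirchheim, Kopeck\'a and M\"uller~\cite{KKM} bound the diameter of an orbit of projections onto lines in terms of its squared steps, uniformly in the position of the lines. As far as we recall, the idea of controlling such orbits by Whitney-type potentials~\cite{Wh} with gradients tangent to the subspaces is also theirs.

\paragraph{Nomenclature.}
$|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, $|v|_H^2=v^\top Hv$, and $[m]=\{1,\dots,m\}$. For $I\subseteq[m]$, $v_I$ is the subvector indexed by $I$. The matrices $\Gamma_{\cdot I}$ and $B_I$ consist of the columns indexed by $I$, and $\Gamma_{II}$ is the principal submatrix. The orthogonal projection onto a subspace $E$ is $\pi_E$. A polygon is a continuous path with finitely many linear pieces.

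\section{Problem formulation and system class}

\subsection{System class}
Consider
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x^0\in\R^n,
\end{equation}
with $u(t),y(t)\in\R^m$.

\begin{Definition}
System~\eqref{eq:sys} belongs to $\Sigma_{m,r}$ if $CA^jB=0$ for $0\le j<r-1$, the matrix $\Gamma=CA^{r-1}B$ has positive definite symmetric part $H$, and the system is minimum phase.
\end{Definition}

This is the class of~\cite{BL}, without bounds on the parameters. By~\cite[Lem.~3.5]{IRT} there are linear coordinates $(\xi,\eta)$ on $\R^n$ with
\begin{equation}\label{eq:BI}
\xi=(\xi^0,\dots,\xi^{r-1}),\qquad \xi^j=CA^jx=y^{(j)},\qquad \dot\eta=Q\eta+Py .
\end{equation}
Minimum phase means that $Q$ is Hurwitz. The \emph{sector angle} of $\Gamma$ is
\[
\theta(\Gamma)=\max_{0\ne v\in\mathbb C^m}|\arg v^*\Gamma v|=\arctan\|H^{-1/2}(\Gamma-H)H^{-1/2}\|\in[0,\pi/2).
\]
It vanishes exactly for symmetric $\Gamma$, is invariant under congruence, and does not increase on passing to a principal submatrix.

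\subsection{Availability and loss of single sensors}
Let $I(t)\subseteq[m]$ be the set of sensors available at time $t$. For $i\in I(t)$ the controller receives $y_i(t),\dots,y_i^{(r-1)}(t)$. It knows $I(t)$, but not its future values.

\begin{Definition}
For $0<\delta\le\Delta$, the set $\cA(\Delta,\delta)$ consists of the right-continuous, piecewise constant patterns $I(\cdot)$ on $[0,\infty)$ whose maximal intervals of constancy have length at least $\delta$, and in which no sensor is lost throughout an interval of length greater than $\Delta$.
\end{Definition}

There need not be any time at which all sensors are available.

\subsection{Control objective}
Let $y_{\rm ref}\in W^{r,\infty}([0,\infty);\R^m)$ and $e=y-y_{\rm ref}$. Let $\Phi$ be the set of $\varphi\in C^1([0,\infty);\R)$ with $\inf\varphi>0$ and $|\dot\varphi|\le\kappa\varphi$ for some $\kappa\ge0$. Given $\varphi\in\Phi$ and a recapture time $\rho\in(0,\delta)$, we require:
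\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item $u_i(t)=0$ whenever $i\notin I(t)$;
\item $\varphi(t)|e_i(t)|<1$ whenever sensor $i$ has been available throughout $[t-\rho,t]$;
\item $x$ and $u$ are bounded.
\end{enumerate}

\section{Controller design}

Fix a smooth $\sigma:\R\to[0,1]$ which equals $1$ near $0$ and vanishes on $[1,\infty)$. For $i\in I(t)$ let $\tau_i$ be the beginning of the current availability interval of sensor $i$. The feedback law is
\begin{equation}\label{eq:ctrl}
\boxed{\begin{aligned}
\zeta_i(t)&=\sigma\Big(\frac{t-\tau_i}{\rho}\Big)\sum_{j=0}^{r-1}e_i^{(j)}(\tau_i)\frac{(t-\tau_i)^j}{j!},&&i\in I(t),\\
w_i(t)&=\varphi(t)\big(\ddt+\kappa+1\big)^{r-1}(e_i-\zeta_i)(t),&&i\in I(t),\\
w_i(t)&=0,&&i\notin I(t),\\
u(t)&=-\frac{w(t)}{1-|w(t)|^2}.
\end{aligned}}
\end{equation}
The gain is that of~\cite{BL}, and absorbing an initial error by a shift is a familiar device. Here it has two effects. A returning sensor starts with $w_i=0$, so $|w|$ cannot jump upwards. Moreover, a sensor which stays available keeps its error bound while the others come and go.

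\section{Main results}

\begin{Theorem}\label{thm:pos}
There is an absolute constant $c_*>0$ with the following property. Let $(A,B,C)\in\Sigma_{m,r}$ satisfy
\begin{equation}\label{eq:small}
\theta(\Gamma)\le 2^{-c_*m4^m}.
\end{equation}
Then there is $\Delta>0$, depending only on $(A,B,C)$, such that for all $0<\rho<\delta\le\Delta$, $I(\cdot)\in\cA(\Delta,\delta)$, $\varphi\in\Phi$, $y_{\rm ref}\in W^{r,\infty}$ and $x^0\in\R^n$, the closed loop~\eqref{eq:sys},~\eqref{eq:ctrl} has a unique global solution with $|w|<1$, and (O1)--(O3) hold.
\end{Theorem}

\begin{Theorem}\label{thm:neg}
For every $m\ge6$ there is $\Gamma\in\R^{m\times m}$ with positive definite symmetric part and
\begin{equation}\label{eq:large}
\theta(\Gamma)\le 2^{1-2^{\lfloor m/2\rfloor-2}}
\end{equation}
such that the following holds for $\dot y=\Gamma u$ and $y_{\rm ref}=0$. For every $\Delta>0$ there are $\delta\in(0,\Delta]$ and a periodic pattern in $\cA(\Delta,\delta)$ such that, for each $\varphi\in\Phi$ and $\rho\in(0,\delta)$, there is a nonempty open set of initial values from which every locally integrable input satisfying (O1) and (O2) produces an unbounded output.
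\end{Theorem}

The input in Theorem~\ref{thm:neg} may use the model and the entire future of the pattern.

Let $\theta_m$ be the supremum of all $\theta<\pi/2$ with this property: for every $r$ and every system in $\Sigma_{m,r}$ with $\theta(\Gamma)\le\theta$, there is $\Delta>0$ such that (O1)--(O3) can be met by some input for all data as in Theorem~\ref{thm:pos}. The two theorems give the order of this critical angle.

\begin{Corollary}
For $m\ge6$ we have $2^{-c_*m4^m}\le\theta_m\le2^{1-2^{\lfloor m/2\rfloor-2}}$. In particular,
\[
\big(\tfrac12-o(1)\big)m\le\log_2\log_2(1/\theta_m)\le\big(2+o(1)\big)m .
\]
\end{Corollary}

Both theorems rest on a statement about the block Gauss--Seidel steps
\[
G_Iy=y-\Gamma_{\cdot I}\Gamma_{II}^{-1}y_I,\qquad G_\emptyset=\Id .
\]

\begin{Theorem}\label{thm:GS}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\Gamma\in\R^{m\times m}$ have positive definite symmetric part $H$ and satisfy~\eqref{eq:small}. For arbitrary $I_k\subseteq[m]$ let $y_{k+1}=G_{I_k}y_k$ and $v_k=\Gamma^{-1}y_k$. Then, for every $l$,
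\[
|v_l|_H^2+\sum_{k<l}|v_{k+1}-v_k|_H^2\le3|v_0|_H^2 .
\]
\item For $m\ge6$ there are $\Gamma$ with positive definite symmetric part satisfying~\eqref{eq:large}, and a word $i_1,\dots,i_L$ containing every index in $[m]$, such that $G_{\{i_L\}}\cdots G_{\{i_1\}}$ has spectral radius greater than one.
\end{enumerate}
\end{Theorem}

The proofs are given in the appendix.

\begin{Remark}
If the sensors only fail together, the steps are $G_\emptyset=\Id$ and $G_{[m]}=0$. This is why the angle plays no role in~\cite{BL}.
\end{Remark}

\section{Example}
Consider
\[
\dot y=\lambda y+\Gamma u,\qquad\Gamma=\begin{bmatrix}1&k\\-k&1\end{bmatrix},\qquad \lambda\ge0,\quad k=\tan\theta(\Gamma)>0,
\]
with $y_{\rm ref}=0$, and let the two sensors take turns for intervals of length $\Delta$. The vector $v=\Gamma^{-1}y$ satisfies $\dot v=\lambda v+u$. While sensor 1 is available, (O1) forces $v_2$ to be multiplied by $e^{\lambda\Delta}$. At the end of that interval, (O2) forces $v_1=-kv_2+O(1)$. The next interval is analogous, so one period acts as
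\[
v_2\mapsto-k^2e^{2\lambda\Delta}v_2+O(1).
\]
Large initial values therefore diverge whenever $ke^{\lambda\Delta}>1$. For $k>1$ no $\Delta$ is admissible, so $\theta_2\le\pi/4$. For $k<1$ and $\lambda>0$ a bound on $\Delta$ is still needed, although there are no internal dynamics. For complete losses,~\cite{BL} needs no such bound in that case.

The obstruction worsens quickly with the number of sensors. Theorem~\ref{thm:neg} gives $\theta_{10}\le2^{-7}$, $\theta_{14}\le2^{-31}$ and $\theta_{20}\le2^{-255}$.

\section{Conclusion}
When sensors fail individually and their inputs are switched off, sign definiteness of the gain matrix no longer guarantees prescribed performance with bounded signals. For short losses, symmetry does. The largest safe sector angle is positive but doubly exponentially small in the number of sensors.

This is a worst-case statement: the destabilizing construction uses widely separated scales and long patterns. We have not determined the constant in the second exponent, which lies between $1/2$ and $2$, and we give no explicit value of $\Delta$. Theorem~\ref{thm:neg} does not cover controllers which act on channels whose sensors are lost.

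\appendix
\section{Technical lemmas}

Fix integers $N>d\ge1$, a number $\varepsilon>0$ and a skew-symmetric $K\in\R^{d\times d}$ with $\|K\|\le1/N$. Put $\Omega=\Id+K$, so that $\ip z{\Omega z}=|z|^2$ and $\|\Omega\|^2\le1+N^{-2}$. For a subspace $E\subseteq\R^d$ define the smooth, $2$-Lipschitz function
\[
h_E(z)=\big(|\pi_E\Omega z|^2+\varepsilon^2\big)^{1/2}.
\]
Let $U_E$ be the projection onto $E$ along $\ker\pi_E\Omega$, and let $V_E=\Id-U_E$. Since $|U_Ez|^2=\ip{U_Ez}{\Omega z}$ and $|V_Ez|^2=\ip z{\Omega V_Ez}$,
\begin{equation}\label{eq:UV}
|U_Ez|\le|\pi_E\Omega z|\le h_E(z),\qquad\|U_E\|,\|V_E\|\le\|\Omega\|\le2 .
\end{equation}

Let $\cF$ be a finite family of subspaces containing $\R^d$. Call $w\in\R^d$ \emph{$\cF$-admissible at $z$} if $|\pi_Ew|\le h_E(z)$ for all $E\in\cF$. The $\cF$-length of a polygon $\gamma$ is
\[
\ell_\cF(\gamma)=\int\max\big\{\ip w{\dot\gamma(t)}:\ w\text{ is $\cF$-admissible at }\gamma(t)\big\}\,\mathrm dt .
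\]
The integrand is at least $\min_{E\in\cF}h_E(\gamma)\,|\dot\gamma|$. It is at most $h_E(\gamma)|\dot\gamma|$ whenever $\dot\gamma\in E\in\cF$.

We shall bound the signed area of a closed polygon by its $\cF$-length, by induction on the codimensions in $\cF$. Suppose that $\cF$ has at most $N$ members, all of codimension at most $k$, where $1\le k<d$. Let $\cF_0$ consist of those of codimension exactly $k$. We construct two further families.

Let $E\ne E'$ belong to $\cF_0$. The principal vectors of the pair~\cite{BG} give mutually orthogonal planes $W_1,\dots,W_l$, $l<d$, and numbers $\sigma_1\ge\dots\ge\sigma_l>0$ with
\begin{equation}\label{eq:principal}
|(\pi_E-\pi_{E'})w|^2=\sum_i\sigma_i^2|\pi_{W_i}w|^2 .
\end{equation}
Moreover, $E$ is the sum of one line in each $W_i$ and of $E\cap E'$, which is orthogonal to all $W_i$. Set $F_i=E+W_1+\dots+W_i$. Let $\cG$ consist of $\cF\setminus\cF_0$ and the spaces $F_i$ of all such pairs.

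For $E\in\cF_0$ and $F\in\cG$ we have $\dim F>\dim E$, so we can choose a unit vector $u\in F\cap E^\perp$. Then
\begin{equation}\label{eq:join}
h_{E+\R u}\le h_E+h_F .
\end{equation}
Let $\cH$ consist of $\cG$ and these spaces $E+\R u$. We have $|\cG|\le N^3$ and $|\cH|\le N^4$. The family $\cH$ contains $\R^d$, and its members have codimension at most $k-1$.

\begin{Lemma}\label{lem:local}
Let $\nu=1/(c_0N^5)$ with a sufficiently large absolute constant $c_0$. Let $a\in\R^d$, $p=\min_{F\in\cG}h_F(a)$ and $R=\nu p$. Let $\gamma$ be a polygon from $a$ to $b$ in the ball $\mathcal B=\{z:|z-a|\le R\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $J$ is skew-symmetric, $\|J\|\le1$, and
\begin{equation}\label{eq:w}
|\pi_Fw|\le h_F(a)\quad(F\in\cG),\qquad|\pi_Ew|\le h_E(a)+p\quad(E\in\cF_0),
\end{equation}
then $\big|\int_\gamma\ip{w+J(z-a)}{\dz}\big|\le7\nu^{-1}\ell_\cF(\gamma)+3p^2$.
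\item If $|b-a|=R$, then $\ell_\cF(\gamma)\ge R^2/(128N)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Throughout, $z\in\mathcal B$, and $c$ denotes absolute constants independent of $c_0$. Put $\omega(z)=w+J(z-a)$. We subtract a gradient from $\omega$ so that a fixed multiple of the remainder is $\cF$-admissible.

Let $\cN=\{E\in\cF_0:h_E(a)\le4R\}$. Then
\begin{equation}\label{eq:far}
h_E(z)\le6R\quad(E\in\cN),\qquad h_E(z)\ge h_E(a)/2\ge2R\quad(E\in\cF\setminus\cN).
\end{equation}
If $\cN$ is empty, then $\nu\omega/7$ is admissible throughout $\mathcal B$ and $\ell_\cF(\gamma)\ge2R|b-a|$, which proves both claims. Assume from now on that $\cN\ne\emptyset$.

\emph{Step 1: the gaps between members of $\cN$ are almost constant.}
For distinct $E,E'\in\cN$ put $D=\pi_E-\pi_{E'}$ and $g=g(E,E')=|D\Omega a|\le8R$. By~\eqref{eq:principal},
\[
\sigma_ih_{F_i}(a)\le\sigma_ih_E(a)+\sigma_i|\pi_{W_1+\dots+W_i}\Omega a|\le\sigma_ih_E(a)+g .
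\]
Since $h_E(a)\le p/2\le h_{F_i}(a)/2$, it follows that $\sigma_ih_{F_i}(a)\le2g$. With~\eqref{eq:principal} and~\eqref{eq:w} this gives
\begin{equation}\label{eq:D}
\|D\|\le2g/p\le16\nu,\qquad|Dw|\le2\sqrt d\,g .
\end{equation}
In particular $|D\Omega(z-a)|\le4\nu g\le g/2$, and therefore
\begin{equation}\label{eq:gap}
g\le2\big(h_E(z)+h_{E'}(z)\big),\qquad|h_E(z)-h_{E'}(z)|\le2g .
\end{equation}
Choose a minimum spanning tree on $\cN$ for the weights $g$, with any root $E_0$. Every edge on the tree path between $E$ and $E'$ has weight at most $g(E,E')$. By~\eqref{eq:gap}, every vertex $E''$ of that path satisfies
\begin{equation}\label{eq:tree}
h_{E''}(z)\le5N\big(h_E(z)+h_{E'}(z)\big).
\end{equation}

\emph{Step 2: one potential for each member of $\cN$.}
For an affine vector field $f$ with derivative $M$ and a subspace $E$, define
\[
\psi[f,E](z)=\ip{f(z-\tfrac12Uz)}{Uz},\qquad U=U_E,\quad V=V_E .
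\]
Its gradient is $\nabla\psi=U^\top f(z-\frac12Uz)+(\Id-\frac12U)^\top M^\top Uz$. With $\beta=|\pi_Ef(z)|+\|M\|h_E(z)$, we obtain from~\eqref{eq:UV}
\begin{equation}\label{eq:psi}
|\psi(z)|\le\beta\,h_E(z),\qquad|\nabla\psi(z)|\le4\beta .
\end{equation}
On $\ker U$, the corrected field $f-\nabla\psi$ equals $V^\top f$ and is thus orthogonal to $E$. If $M$ has symmetric part $M_s$ and skew part $J$, then the derivative of the corrected field has the same skew part, and its symmetric part is
\begin{equation}\label{eq:hess}
V^\top M_sV+JU-U^\top J .
\end{equation}

Put $\Psi_{E_0}=\psi[\omega,E_0]$. Proceeding along the tree, define $\omega_E=\omega-\nabla\Psi_E$ and, for each child $E'$ of $E$,
\[
\Psi_{E'}=\Psi_E+\psi[\omega_E,E'] .
\]
At most $N$ corrections lead to $\omega_E$, and $\|V\|^2\le1+N^{-2}$ in each. By~\eqref{eq:hess} the derivative of $\omega_E$ has norm at most $cN$. Since $\pi_E\omega_E(V_Ez)=0$,
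\begin{equation}\label{eq:own}
|\pi_E\omega_E(z)|\le cNh_E(z).
\end{equation}

At the root,~\eqref{eq:psi} holds with $\beta\le2p+7R$. Hence $|\nabla\Psi_{E_0}|\le9p$ and $|\Psi_{E_0}|\le p^2$ on $\mathcal B$. We claim that $|\nabla\Psi_E|\le10p$ on $\mathcal B$ for all $E\in\cN$. If this holds for $E$, and $E'$ is a child of $E$, then~\eqref{eq:D},~\eqref{eq:gap} and~\eqref{eq:own} give
\[
|\pi_{E'}\omega_E|\le|\pi_E\omega_E|+|Dw|+\|D\|(R+10p)\le cN(h_E+h_{E'}).
\]
By~\eqref{eq:psi},
\[
|\nabla\Psi_{E'}-\nabla\Psi_E|\le cN(h_E+h_{E'}),\qquad|\Psi_{E'}-\Psi_E|\le cN(h_E+h_{E'})^2 .
\]
Along a path from the root, the gradient increments add up to at most $cN^2R\le p$. This proves the claim by induction. Summing the last two estimates along tree paths and using~\eqref{eq:tree}, we obtain for \emph{all} $E,E'\in\cN$
\begin{equation}\label{eq:compat}
|\nabla\Psi_{E'}-\nabla\Psi_E|\le cN^3(h_E+h_{E'}),\qquad|\Psi_{E'}-\Psi_E|\le cN^4(h_E+h_{E'})^2 .
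\end{equation}

\emph{Step 3: gluing.}
With inverse square weights as in~\cite{Shep}, put
\[
\chi_E=\frac{h_E^{-2}}{\sum_{E'\in\cN}h_{E'}^{-2}},\qquad\Psi=\sum_{E\in\cN}\chi_E\Psi_E .
\]
At a given $z$, let $E_*$ minimize $h_E(z)$ over $\cN$, with minimum $h_*$. Then $\chi_Eh_E^2\le h_*^2$ and $|\nabla\chi_E|\le8\chi_E/h_*$. Since $\sum\nabla\chi_E=0$,~\eqref{eq:compat} gives
\[
|\nabla\Psi-\nabla\Psi_{E_*}|\le\sum_E\chi_E|\nabla\Psi_E-\nabla\Psi_{E_*}|+\sum_E|\nabla\chi_E|\,|\Psi_E-\Psi_{E_*}|\le cN^5h_* .
\]
With~\eqref{eq:own} and~\eqref{eq:compat} we get $|\pi_E(\omega-\nabla\Psi)|\le cN^5h_E\le\nu^{-1}h_E$ for $E\in\cN$. We also get $|\nabla\Psi|\le11p$. For $E\in\cF\setminus\cN$,~\eqref{eq:w} and~\eqref{eq:far} therefore yield
\[
|\pi_E(\omega-\nabla\Psi)|\le h_E(a)+13p\le7\nu^{-1}h_E(z).
\]
So $\pm\nu(\omega-\nabla\Psi)/7$ is $\cF$-admissible throughout $\mathcal B$. As $|\Psi-\Psi_{E_0}|\le cN^4R^2$ by~\eqref{eq:compat},
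\begin{equation}\label{eq:star}
\Big|\int_\gamma\ip\omega{\dz}-\Psi_{E_0}(b)+\Psi_{E_0}(a)\Big|\le7\nu^{-1}\ell_\cF(\gamma)+cN^4R^2 .
\end{equation}
Since $|\Psi_{E_0}|\le p^2$ and $cN^4R^2\le p^2$, this proves (i).

\emph{Step 4: proof of (ii).}
Write $U=U_{E_0}$ and $V=V_{E_0}$. One of $|V(b-a)|$ and $|U(b-a)|$ is at least $R/2$.

In the first case let $u$ be the unit vector along $V(b-a)$, and take $J=0$ and $w=\frac p2V^\top u$. Then $|w|\le p$, so~\eqref{eq:w} holds, and $\Psi_{E_0}=0$ because $VU=0$. Now~\eqref{eq:star} gives $pR/4\le7\nu^{-1}\ell_\cF(\gamma)+cN^4R^2$. Since $cN^4\nu\le1/8$, we obtain $\ell_\cF(\gamma)\ge R^2/56$.

In the second case let $u$ be the unit vector along $\pi_{E_0}\Omega(b-a)$, and put $\phi(z)=\ip u{\pi_{E_0}\Omega z}$. Then $\phi(b)-\phi(a)\ge R/2$ by~\eqref{eq:UV}. For $E\in\cN$ put $\phi_E=\ip u{(\pi_{E_0}-\pi_E)\Omega a}$. By~\eqref{eq:D},
\[
h_E(z)\ge|\phi(z)-\phi_E|-32\nu R .
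\]
The values in $[\phi(a),\phi(b)]$ at distance at least $R/(8N)$ from all $\phi_E$ form a set of measure at least $R/4$. While $\phi(z)$ lies in this set, $h_E(z)\ge R/(16N)$ for every $E\in\cF$. As $|\nabla\phi|\le2$, this part of $\gamma$ has Euclidean length at least $R/8$. Hence $\ell_\cF(\gamma)\ge R^2/(128N)$.
\end{proof}

\begin{Lemma}\label{lem:area}
There is an absolute constant $c_1\ge1$ with the following property. Let $0\le k<d<N$, and let $\cF\ni\R^d$ consist of at most $N$ subspaces of codimension at most $k$. If $\|K\|\le N^{-4^k}$, then every closed polygon $\gamma$ and every skew-symmetric $J$ with $\|J\|\le1$ satisfy
\[
\Big|\oint_\gamma\ip{Jz}{\dz}\Big|\le N^{c_1(4^k-1)}\,\ell_\cF(\gamma).
\]
\end{Lemma}

\begin{proof}
For $k=0$ we have $\cF=\{\R^d\}$ and $h_{\R^d}(z)\ge|z|$, so $\pm Jz$ is admissible.

Let $k\ge1$. The induction hypothesis applies to $\cH$, with $N^4$ in place of $N$, and gives the constant $\Lambda'=N^{c_1(4^k-4)}$. Put $\Lambda=7\nu^{-1}+384N\nu^{-2}$, and choose $c_1$ so that $3\Lambda\le N^{3c_1}$ for all $N\ge2$.

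Traverse $\gamma$ exactly $j$ times and cut the resulting path into pieces. A piece which begins at $a$ ends on first reaching the boundary of the ball $\mathcal B$ of Lemma~\ref{lem:local}; only the last piece may end earlier. There are finitely many pieces, since $R\ge\nu\varepsilon$. Let $\hat\gamma$ be the closed polygon formed by their chords.

Let $\gamma'$ be a piece from $a$ to $b$, other than the last. By both parts of Lemma~\ref{lem:local}, every $w$ satisfying~\eqref{eq:w} and every skew-symmetric $J'$ with $\|J'\|\le1$ obey
\begin{equation}\label{eq:piece}
\Big|\int_{\gamma'}\ip{w+J'(z-a)}{\dz}\Big|\le\Lambda\,\ell_\cF(\gamma').
\end{equation}
We use this twice. First, the integrals of $\ip{Jz}{\dz}$ over $\gamma'$ and over its chord differ by $\int_{\gamma'}\ip{J(z-a)}{\dz}$, hence by at most $\Lambda\ell_\cF(\gamma')$. Second, let $w$ be $\cH$-admissible at a point of the chord. Then
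\[
|\pi_Fw|\le h_F(a)+2R\quad(F\in\cG),\qquad|\pi_Ew|\le h_E(a)+p+2R\quad(E\in\cF_0),
\]
where the second bound uses~\eqref{eq:join} with an $F$ attaining $p$. Thus $w/2$ satisfies~\eqref{eq:w}, and~\eqref{eq:piece} with $J'=0$ gives $\ip w{b-a}\le2\Lambda\ell_\cF(\gamma')$. So the chord has $\cH$-length at most $2\Lambda\ell_\cF(\gamma')$.

For the last piece both estimates hold with an additional term of at most $6p^2$. This is bounded independently of $j$, because $p\le\max_\gamma h_{\R^d}$. Applying the induction hypothesis to $\hat\gamma$, we find
\[
j\Big|\oint_\gamma\ip{Jz}{\dz}\Big|\le(\Lambda+2\Lambda\Lambda')\,j\,\ell_\cF(\gamma)+O(1).
\]
Divide by $j$, let $j\to\infty$, and use $\Lambda+2\Lambda\Lambda'\le N^{3c_1}\Lambda'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:GS}}

\begin{proof}[Proof of (i)]
Put $c_*=2c_1$, $d=m$, $N=2^m$ and $\Omega=H^{-1/2}\Gamma H^{-1/2}=\Id+K$. Then $\|K\|=\tan\theta(\Gamma)\le N^{-c_1 4^m}$. Let $E_I$ be the span of the columns of $H^{1/2}$ indexed by $I$, and let $\cF=\{E_I:I\ne\emptyset\}$. Lemma~\ref{lem:area} with $k=m-1$ gives, for every closed polygon,
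\begin{equation}\label{eq:quarter}
\Big|\oint_\gamma\ip{Kz}{\dz}\Big|\le\tfrac14\ell_\cF(\gamma).
\end{equation}

Let $z_k=H^{1/2}v_k$ and $b_k=z_{k+1}-z_k$. Then $b_k\in E_{I_k}$ and $\Omega z_{k+1}\perp E_{I_k}$. On the segment from $z_k$ to $z_{k+1}$, the integral of $\ip{\Omega z}{\dz}$ is therefore $-|b_k|^2/2$, and the $\cF$-length is at most $|b_k|(|b_k|+\varepsilon)$.

Close the polygon $z_0,\dots,z_l$ through the origin. On the two added segments $\ip{Kz}{\dz}$ vanishes, and their $\cF$-lengths are at most $|z_l|(|z_l|+\varepsilon)$ and $|z_0|(|z_0|+\varepsilon)$. Put $W=|z_l|^2+\sum_{k<l}|b_k|^2$. Since $\ip{\Omega z}{\dz}=\frac12\mathrm d|z|^2+\ip{Kz}{\dz}$, letting $\varepsilon\to0$ in~\eqref{eq:quarter} gives
\[
W-|z_0|^2=-2\oint\ip{Kz}{\dz}\le\tfrac12\big(W+|z_0|^2\big).
\]
Hence $W\le3|z_0|^2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $l=\lfloor m/2\rfloor-1\ge2$, $L_k=2^{2^k}$ and $\theta=2/L_{l-1}<\pi/4$. This $\theta$ is the right-hand side of~\eqref{eq:large}.

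For any real $\Omega$ with positive definite symmetric part, let $V_E$ be the projection along $E$ onto $\{z:\Omega z\perp E\}$, and write $V_v=V_{\R v}$. Call a finite set $\cS$ of nonzero vectors \emph{unstable} if, for some $\Omega$ with $\theta(\Omega)\le\theta$, a product of the maps $V_v$, $v\in\cS$, has spectral radius greater than one. Since the angle is invariant under congruence, linear isomorphisms preserve instability.

\emph{Step 1: the set $\{(1,j):j=0,\dots,L_l-1\}\subset\R^2$ is unstable.}
Write $L=L_{l-1}$, so that $L_l=L^2$. A linear isomorphism takes the set to the vectors $(L,\,j-(L^2-1)/2)$. Let $\phi_0<\dots<\phi_{L^2-1}$ be their arguments, and put $\phi_{L^2}=\phi_0+\pi$. The last gap $\phi_{j+1}-\phi_j$ equals $4\arctan(1/L)$, and the others are at most $1/L$. So all gaps lie in $(0,2\theta)$.

Let $\Omega$ be the rotation by $-\theta$, and let $n_j$ be the unit vector with argument $\phi_j+\pi/2+\theta$. The projection along the direction $\phi_{j+1}$ has image $\R n_{j+1}$ and maps $n_j$ to
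\[
\frac{\cos(\theta-(\phi_{j+1}-\phi_j))}{\cos\theta}\,n_{j+1}.
\]
Each of these factors exceeds one, and $n_{L^2}=-n_0$. This proves the claim.

\emph{Step 2: elimination of a coordinate.}
Let $\cS'\subset\R^d$ be unstable, and let $\cS\subset\R\times\R^d$ be a finite set of nonzero vectors. Suppose that for each $v\in\cS'$ two members of $\cS$ span a plane $E_v$ which contains $(0,v)$ and is not contained in $\{0\}\times\R^d$. We show that $\cS$ is unstable.

Let $\Omega'$ witness the instability of $\cS'$, and put $\Omega=\operatorname{diag}(\mu^2,\Omega')$ with $\mu>0$. Its angle is at most $\theta$. Write $E_v=\operatorname{span}\{(0,v),(1,x_v)\}$. After the first coordinate is multiplied by $\mu$, the matrix becomes $\operatorname{diag}(1,\Omega')$ and the plane becomes $\operatorname{span}\{(0,v),(1,x_v/\mu)\}$. In these coordinates, $V_{E_v}\to\operatorname{diag}(0,V_v)$ as $\mu\to\infty$. By continuity of eigenvalues we can fix $\mu$ such that a product of the $V_{E_v}$ has spectral radius greater than one.

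Now let $a,b\in\cS$ span $E=E_v$, and rescale them so that $a^\top\Omega a=b^\top\Omega b=1$. Write $a^\top\Omega b=\alpha+\beta$ and $b^\top\Omega a=\alpha-\beta$. Then $|\alpha|<1$ and $|\beta|\le\tan\theta<1$. The map $V_aV_b$ is the identity on the image of $V_E$. It leaves $E$ invariant and has there the eigenvalues $0$ and $\alpha^2-\beta^2\in(-1,1)$. Hence $(V_aV_b)^j\to V_E$. Replacing each $V_{E_v}$ by a sufficiently high such power shows that $\cS$ is unstable.

\emph{Step 3: repeated squaring.}
Denote a basis of $\R^{2l+2}$ by $f,t_0,s_1,t_1,\dots,s_l,t_l$. Let $\cS$ consist of
\[
t_0,\quad t_0+f,\qquad s_k-t_{k-1},\quad t_k-s_k-L_{k-1}t_{k-1}\quad(k=1,\dots,l).
\]
These $2l+2$ vectors form a basis. We eliminate the coordinates $t_0,s_1,t_1,\dots,t_{l-1},s_l$ in this order, each time as in Step 2. A vector which does not involve the eliminated coordinate is kept, by pairing it with any vector which does.

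Suppose we have the vectors $t_{k-1}+jf$ for $0\le j<L_{k-1}$, as we do for $k=1$. Eliminating $t_{k-1}$ with the two vectors of index $k$ gives
\[
s_k+jf,\qquad t_k-s_k+L_{k-1}j'f\qquad(0\le j,j'<L_{k-1}).
\]
Eliminating $s_k$ between these gives $t_k+(j+L_{k-1}j')f$, that is, all $t_k+jf$ with $0\le j<L_k$. For $k=l$ we reach the set of Step 1. Applying Step 2 backwards through the eliminations shows that $\cS$ is unstable.

\emph{Step 4: the matrix.}
Let $Z$ have the members of $\cS$ as columns, let $\Omega$ witness their instability, and put $\Gamma=Z^\top\Omega Z$. Then $\theta(\Gamma)\le\theta$. In the coordinates $v=Z^{-1}z$, the projection along the $i$th column changes only $v_i$ and equals $\Gamma^{-1}G_{\{i\}}\Gamma$. So some word has an eigenvalue of modulus greater than one.

The corresponding eigenvector $v$ vanishes at all indices absent from the word, and we may delete these indices. Finally, enlarge $\Gamma$ to size $m$ by an identity block and append the new indices to the word. The eigenvalue persists, and the angle does not increase.
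\end{proof}

\section{Proofs of Theorems~\ref{thm:pos} and~\ref{thm:neg}}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Assume $\Delta\le1$. Constants $c$ depend only on $(A,B,C)$. Constants $\hat c$ may depend on all data, but not on time.

Subdivide the intervals of constancy of the pattern into slots $[t_k,t_{k+1})$ of length between $\delta$ and $2\delta$. Let $I_k$, $\xi_k$, $\eta_k$ be the values of $I$, $\xi$, $\eta$ at $t_k$. With $q=\lfloor\Delta/\delta\rfloor+1\le2\Delta/\delta$, any $q$ consecutive sets $I_k$ cover $[m]$.

\emph{Step 1: the Gauss--Seidel steps are summable.}
Let $y_{k+1}=G_{J_k}y_k$ for any finite sequence of sets $J_k$, and put $s_k=|(y_k)_{J_k}|$. Note that $s_k\le|y_{k+1}-y_k|\le cs_k$. We show that
\begin{equation}\label{eq:BV}
\sum_ks_k\le c|y_0| .
\end{equation}
General results of this type are in~\cite{VEB}; we give a direct argument.

If all $J_k$ lie in a set $J$, then Theorem~\ref{thm:GS}(i) for $\Gamma_{JJ}$ gives $\sum_{k\ge j}s_k^2\le c|(y_j)_J|^2$. It thus suffices to prove $\sum s_k\le c(\sum s_k^2)^{1/2}$. We use induction on $|J|$, the empty set being trivial.

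Cut the sequence into consecutive shortest blocks which cover $J$, followed possibly by an incomplete block. Let $b_i$ be the $\ell^2$-norm of $(s_k)$ on block $i$. Without its last term a block uses a proper subset of $J$, so by induction its $\ell^1$-norm is at most $cb_i$. During a complete block, each component of $y$ with index in $J$ vanishes at least once. Hence $|y_J|\le cb_i$ at the beginning of the block, and so $\sum_{i'\ge i}b_{i'}^2\le cb_i^2$. These tails therefore decrease geometrically, and $\sum b_i\le c(\sum b_i^2)^{1/2}$. This completes the induction.

\emph{Step 2: decay for arbitrary relative degree.}
For $I\subseteq[m]$ define
\[
\Pi_Ix=x-\sum_{j=0}^{r-1}A^{r-1-j}B_I\,g_j ,
\]
where $g_j\in\R^{|I|}$ are chosen so that the coordinates $\xi^0_I,\dots,\xi^{r-1}_I$ of $\Pi_Ix$ vanish. This is a block triangular linear system with diagonal blocks $\Gamma_{II}$, and $g_0=\Gamma_{II}^{-1}y_I$. The map $\Pi_I$ is a projection which annihilates $A^jB_I$ for $j<r$. It acts on $\xi$ by a matrix $T_I$ of the form
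\[
(T_I\xi)^j=G_I\xi^j+\big(\text{a linear function of }\xi^0_I,\dots,\xi^{j-1}_I\big).
\]

Let $\bar\xi_{k+1}=T_{I_k}\bar\xi_k$. Superposition in~\eqref{eq:BV} and induction on $j$ give $\sum_k|(\bar\xi^j_k)_{I_k}|\le c|\bar\xi_0|$ for each $j$, and the same holds from any starting index. Consequently
\[
W_k:=\sum_{i\ge k}|\bar\xi_{i+1}-\bar\xi_i|\le c|\bar\xi_k| .
\]
Every component of $\bar\xi$ vanishes at least once within $q$ steps, so $|\bar\xi_k|\le c(W_k-W_{k+q})$. Hence $W_{k+q}\le\lambda W_k$ for some $\lambda\in(0,1)$ depending only on the system, and
\begin{equation}\label{eq:decay}
\|T_{I_{k-1}}\cdots T_{I_j}\|\le c\,\lambda^{\lfloor(k-j)/q\rfloor}\qquad(k\ge j).
\end{equation}

\emph{Step 3: the closed loop on one slot.}
Suppose that the solution exists up to $t_k$ with $|w|<1$. For $k=0$ this holds because $w(0)=0$. Write $I=I_k$. On the slot the closed loop is a Carath\'eodory equation which is locally Lipschitz in $x$ where $|w|<1$. Consider its unique maximal solution in the slot.

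For $i\in I$ the functions $v_j=\varphi\,(\ddt+\kappa+1)^j(e_i-\zeta_i)$, $0\le j<r$, vanish at $\tau_i$. They satisfy $v_{r-1}=w_i$ and, for $j<r-1$,
\[
\dot v_j=(\dot\varphi/\varphi-\kappa-1)v_j+v_{j+1}.
\]
The coefficient of $v_j$ is at most $-1$. Descending induction gives $|v_j|<1$ on the availability interval. Since $\zeta_i$ vanishes from $\tau_i+\rho$ on, this proves (O2) as long as the solution exists. It also bounds the derivatives of $e_i-\zeta_i$ of order less than $r$ by $\hat c$. As $\rho<\delta\le1$, only sensors with $\tau_i=t_k$ can have $\zeta_i\ne0$ in the slot, and
\begin{equation}\label{eq:yI}
|y_I(t)|\le c|\xi_k|+\hat c,\qquad|\xi^j_I(t)|\le\hat c(1+|\xi_k|),\qquad|\xi^j_I(t)|\le\hat c\ \text{ if }t\ge t_k+\rho .
\end{equation}

By (O1), which is built into~\eqref{eq:ctrl}, the function $z=\Pi_Ix$ satisfies
\[
\dot z=\Pi_IAz+\Pi_IA^rB_I\Gamma_{II}^{-1}y_I,\qquad y=Cz+\Gamma_{\cdot I}\Gamma_{II}^{-1}y_I .
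\]
No derivative of $y_I$ enters here. Using $Cz(t_k)=G_Iy(t_k)$, we get
\begin{equation}\label{eq:slot}
|z(t)-z(t_k)|\le c\delta(|\xi_k|+|\eta_k|)+\hat c,\qquad|y(t)|\le c(|\xi_k|+\delta|\eta_k|)+\hat c .
\end{equation}
With~\eqref{eq:yI} this yields $|x(t)|\le\hat c(1+|x(t_k)|)$.

Next, $\dot w_I=\varphi(f+\Gamma_{II}u_I)$ for a function $f$ with $|f|\le\hat c(1+|x(t_k)|)$. If $\gamma_0>0$ is the smallest eigenvalue of $H$, then
\[
\tfrac12\ddt|w|^2\le\varphi\,|w|\,(|f|-\gamma_0|u|).
\]
Since $|u|=|w|/(1-|w|^2)$ increases with $|w|$,
\begin{equation}\label{eq:u}
|u(t)|\le\max\big\{|u(t_k)|,\ \hat c(1+|x(t_k)|)\big\}.
\end{equation}
Thus $|w|$ stays away from $1$, and the solution extends to $t_{k+1}$. At that time each component of $w$ is either continued or set to zero, so neither $|w|$ nor $|u|$ increases. By induction the solution is global, and (O1) and (O2) hold.

\emph{Step 4: boundedness.}
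By the last estimate in~\eqref{eq:yI}, $|x-z|\le\hat c$ at the end of each slot. So~\eqref{eq:slot} gives
\[
|\xi_{k+1}-T_{I_k}\xi_k|\le c\delta(|\xi_k|+|\eta_k|)+\hat c .
\]
Let $X$ and $Y$ be the maxima of $|\xi_j|$ and $|\eta_j|$ over $j\le k$. From~\eqref{eq:decay} and $q\delta\le2\Delta$ we obtain
\[
X\le c\Delta(X+Y)+\hat c .
\]
Since $Q$ is Hurwitz,~\eqref{eq:BI} and the second estimate in~\eqref{eq:slot} give
\[
Y\le c(X+\Delta Y)+\hat c .
\]
If $\Delta$ is small in terms of $c$, these inequalities bound $X$ and $Y$ independently of $k$. Then $x$ is bounded by Step 3, and $u$ is bounded by~\eqref{eq:u} and $u(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take $\Gamma$ and $i_1,\dots,i_L$ from Theorem~\ref{thm:GS}(ii), and let $M$ be the corresponding product. Put $\delta=\Delta/L$. Make the sensors $i_1,\dots,i_L$ available one at a time for a duration $\delta$ each, and repeat periodically. This pattern belongs to $\cA(\Delta,\delta)$.

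Let $u$ satisfy (O1) and (O2), and consider a slot with available set $I$. By (O1), $y(t_{k+1})-y(t_k)\in\operatorname{im}\Gamma_{\cdot I}=\ker G_I$. Hence
\[
y(t_{k+1})=G_Iy(t_k)+\Gamma_{\cdot I}\Gamma_{II}^{-1}y_I(t_{k+1}).
\]
By (O2) and continuity, $|y_I(t_{k+1})|\le1/\inf\varphi$. Therefore $|y((j+1)\Delta)-My(j\Delta)|\le b$ for all $j$, where $b$ depends only on $\Gamma$, the word and $\inf\varphi$.

Choose a unit vector $f\in\mathbb C^m$ with $f^*M=\lambda f^*$ and $|\lambda|>1$. Then
\[
|f^*y(j\Delta)|-\frac b{|\lambda|-1}\ge|\lambda|^j\Big(|f^*y(0)|-\frac b{|\lambda|-1}\Big).
\]
So $y$ is unbounded whenever $|f^*y(0)|>b/(|\lambda|-1)$.
\end{proof}

\end{document}
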